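# Learning Nearly Safe Action Models without Observing Intermediate States

Claude

*Autonomous unpublished manuscript*

## Abstract

Known sample bounds for safely learning general STRIPS models from partially observed trajectories assume *bounded concealment*: each fluent is seen on both sides of each step with probability at least $\eta$. We show that this assumption can be traded for a small risk of failure, and we determine the price.

Consider a grounded domain with $n$ actions and $d$ fluents, and demonstrations of length at most $L$ that record their initial state and goal. Our algorithm also uses unsolved problems from an arbitrary deployment distribution, a planner, and an NP oracle. It learns a classical domain with which that planner returns a failing plan with probability at most $\rho$. It needs $O(nd/(\epsilon(\eta+\rho)))$ demonstrations to answer all but an $\epsilon$ fraction of the training distribution, even when $\eta=0$. The learned domain takes $\tilde O(ndL/\rho)$ bits, against $O(nd)$ for the true one.

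For small $\epsilon$ and $\rho$, and $n,d,L$ at least logarithmic in the parameters, both costs are necessary. The sample bound is optimal up to a constant. For $\eta=0$ the size is optimal up to logarithms, however much data is available. In particular, if only the first and last states are seen, every learner that outputs a model over the given fluents and actions solves at most 1% of the problems in some domain. Finally, doing without the oracle is as hard as learning DNF.

## 1 Introduction

A classical planner needs an action model, and writing one by hand is laborious. Algorithms such as ARMS [Yang et al., 2007] and FAMA [Aineto et al., 2019] learn the model from recorded plans, even when no intermediate state was recorded. They do not guarantee that new plans made with it will work. The SAM algorithms [Stern and Juba, 2017, Juba et al., 2021] do guarantee this, and Juba et al. [2023] extended them to masked states with PI-SAM and EPI-SAM. With $n$ actions and $d$ fluents, these two algorithms solve all but an $\epsilon$ fraction of problems after $O(nd/(\epsilon\eta))$ trajectories, provided that the masking has $\eta$-bounded concealment. The bound says nothing when $\eta=0$, which is the case if a single sensor is missing during execution.

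This leaves a basic question open. Can a model that plans correctly be learned from the records that ARMS and FAMA accept? We show that it can, in every STRIPS domain, but that in general the learned model must be much larger than the true one.

We propose an algorithm, Committee-SAM, that is allowed to return a failing plan with probability $\rho$. This risk is measured on a deployment distribution that may be unrelated to the training distribution, and from which the learner sees only unsolved problems. We assume that each demonstration includes its initial state and goal and has at most $L$ steps. Committee-SAM executes no plans. It calls a planner and an NP oracle, and returns a classical domain for use with that planner. Its sample complexity at constant confidence is

$$O\!\left(\frac{nd}{\epsilon\,(\eta+\rho)}\right).$$

Thus tolerating a risk $\rho$ is worth as much as observing a fraction $\rho$ of the transitions.

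We then prove three lower bounds. The first two require small $\epsilon$ and $\rho$, and $n,d,L$ at least logarithmic in the parameters.

1. When only the first and last states are seen, the learned model needs $\tilde\Omega(ndL/\rho)$ bits, even with unlimited data. Committee-SAM matches this up to logarithms. The same argument shows that the output format of ARMS, FAMA and PI-SAM cannot guarantee any constant success rate in this setting, whatever algorithm fills it in.
2. The sample bound is optimal in $n,d,\epsilon,\eta$ and $\rho$ simultaneously.
3. A polynomial-time method would PAC learn DNF formulas, even if it worked only in domains where planning is trivial.

## 2 Background and Problem Definition

A domain has a set $F$ of $d\ge2$ Boolean fluents and a set $A$ of $n\ge2$ action names. An *action model* $M$ gives each action $a$ two partial states, $\mathit{pre}(a)$ and $\mathit{eff}(a)$. The action is applicable in the states that agree with $\mathit{pre}(a)$, and applying it overwrites the fluents assigned in $\mathit{eff}(a)$. There are $9^{nd}\le 2^b$ action models, where $b=4nd$.

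A *problem* $P=(I,G)$ consists of a state $I$ and a partial state $G$. The model $M$ *accepts* $(P,\pi)$ if the action sequence $\pi$ is applicable from $I$ and ends in a state that agrees with $G$. In that case $\pi$ is a *solution*. Otherwise $M$ *rejects* $(P,\pi)$.

**Definition 2.1 (Demonstrations).** A demonstration consists of a problem $P$, a sequence $\pi$ of at most $L$ actions, and $|\pi|+1$ partial states, whose unassigned fluents are *masked*. A model is *consistent* with it if the model accepts $(P,\pi)$ and generates states that agree with these partial states. A *source* is a distribution over demonstrations consistent with the true model $M^*$. It is *endpoint-only* if it shows the first and last states in full and masks all others.

The demonstrator may choose among solutions in any way, and the masks may depend on the states.

**Definition 2.2 (Bounded concealment [Juba et al., 2023]).** A source has $\eta$-bounded concealment if, conditioned on $(P,\pi)$, for each step and each fluent, the fluent is unmasked both before and after the step with probability at least $\eta$.

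The original wording concerns false literals that are not preconditions. Every fluent has such a literal at every step of a solution. Every source satisfies the definition with $\eta=0$.

A *method* consists of a learner and a solver, both possibly randomized. The learner receives $F$, $A$, $L$ and a list $\mathcal T$ of $m$ demonstrations. It may also sample unsolved problems from a *deployment distribution* $Q$. It outputs a bit string, the *hypothesis*. The solver maps a hypothesis and a problem to an action sequence, or to $\bot$ if it declines to answer.

**Definition 2.3 (Safety and completeness).** A method is *$\rho$-safe* if the following holds for every model $M^*$, every list $\mathcal T$ consistent with $M^*$, and every $Q$. On a fresh problem from $Q$, the solver returns a sequence that $M^*$ rejects with probability at most $\rho$. This probability includes the learner's samples from $Q$ and all random bits.

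A method is *$(\epsilon,\delta)$-complete* on a source with $m$ demonstrations if the following holds for every $Q$. With probability at least $1-\delta$ over $m$ independent demonstrations and the learner's run, the solver returns $\bot$ on a fresh problem from the source with probability at most $\epsilon$.

As in SAM learning, safety does not depend on how many demonstrations there are or how they were produced. Taking $\rho=0$ and $Q$ of full support gives the SAM guarantee that no returned plan fails. Unlike Juba et al. [2023], we never mask the problem that a demonstration solves.

Earlier guarantees for learning action models take other forms. Amir and Chang [2008] track the models consistent with partial observations, and Aineto and Scala [2024] study the consistent models under full observability. Gösgens et al. [2024] learn from action traces alone, assuming that every effect changes the state. Gösgens et al. [2026] give conditions under which an equivalent domain can be learned from partial information about states and actions. We place no structural restriction on the STRIPS model.

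The closest work is in learning theory. Definition 2.3 adapts the PQ model of Goldwasser et al. [2020], who obtain a product trade-off between errors and abstentions for binary classification. Goel et al. [2026] extend that model to imitation from state-action demonstrations. Joshi et al. [2025], whose method is related to that of Syed and Schapire [2007], learn from correct answers by increasing the weight of hypotheses under which the learner's own answer is wrong. We use their weighting idea. When $Q$ is the training distribution, their theorem already gives a policy with failure probability $\rho$ from $O(nd/\rho)$ demonstrations, defined by weights on all models. They also show that natural maximum likelihood rules fail.

Our additions are the lower bounds, the joint dependence on $\eta$ and $\rho$ for arbitrary $Q$, and a classical model of nearly optimal size.

## 3 Committee SAM Learning

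A plan that is certain to work must be accepted by every consistent model, so each model has a veto. Committee-SAM replaces the veto by a vote among sampled models. Uniform sampling would not suffice, since the true model could be outvoted on every problem. The algorithm therefore rehearses on unsolved problems and doubles the weight of each model that rejects the resulting plan.

Fix $0<\rho\le1$ and set

$$\theta=\frac\rho6,\qquad T=\Big\lceil\frac{2b}{\rho}\Big\rceil,\qquad K=\Big\lceil\frac8\theta\Big(L\ln(n+1)+\ln\frac1\theta\Big)\Big\rceil,\qquad \kappa=\Big\lfloor\frac{\theta K}2\Big\rfloor .$$

A *committee* is a list $\mathbf M=(M_1,\dots,M_K)$ of models. It *admits* $(P,\pi)$ if $|\pi|\le L$ and at most $\kappa$ of its members reject $(P,\pi)$.

**Compilation to Classical Planning.** We combine per-scenario copies of literals [Palacios and Geffner, 2009] with actions that forgo a requirement [Keyder and Geffner, 2009]. The compiled domain has a fluent $\mathit{ok}_{j,\ell}$ for each member $j$ and literal $\ell$, initially true exactly when $\ell$ holds in $I$. It also has a fluent $\mathit{off}_j$, initially false.

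- Each $a\in A$ requires $\mathit{ok}_{j,\ell}$ for all $j$ and all $\ell\in\mathit{pre}_{M_j}(a)$. It adds $\mathit{ok}_{j,\ell}$ and deletes $\mathit{ok}_{j,\neg\ell}$ for all $j$ and all $\ell\in\mathit{eff}_{M_j}(a)$.
- The action $\mathit{waive}_j$ adds $\mathit{off}_j$.
- The action $\mathit{repair}_j$ requires $\mathit{off}_j$ and adds $\mathit{ok}_{j,\ell}$ for all $\ell$.

Two counters permit at most $L$ actions from $A$ and at most $\kappa$ waivers. The goal requires $\mathit{ok}_{j,\ell}$ for all $j$ and all $\ell\in G$.

**Lemma 3.1.** *The compiled domain has $O(ndK)$ literal occurrences. Erasing the auxiliary actions from the solutions of the compiled problem yields exactly the sequences $\pi$ such that $\mathbf M$ admits $(P,\pi)$.*

Proofs omitted from the main text appear in the supplementary material.

Fix any sound classical planner. The solver $\mathrm{Solve}(\mathbf M,P)$ runs it on the compiled problem and erases the auxiliary actions. It returns $\bot$ if the planner finds no solution. The same planner must be used in learning and in deployment, with fresh random bits on each call if it is randomized.

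> **Algorithm 1: Committee-SAM**
>
> **Input:** demonstrations $\mathcal T$, sample access to $Q$
>
> **Output:** a committee
>
> 1. Let $V$ be the set of models consistent with $\mathcal T$. Give each of them weight 1.
> 2. For $t=1,\dots,T$:
>    - Draw the $K$ members of $\mathbf M_t$ independently from $V$, in proportion to weight.
>    - Draw $P_t\sim Q$ and set $\pi_t\leftarrow\mathrm{Solve}(\mathbf M_t,P_t)$.
>    - If $\pi_t\ne\bot$, double the weight of every model in $V$ that rejects $(P_t,\pi_t)$.
> 3. Return $\mathbf M_\tau$ for a uniformly random $\tau\in\{1,\dots,T\}$.

**Theoretical Properties.** The algorithm does not need to know $\eta$, and it does not store $V$ or the weights explicitly.

**Theorem 3.2.** *Committee-SAM has the following properties.*

1. *It is $\rho$-safe.*
2. *If the planner is complete, it is $(\epsilon,\delta)$-complete on every source with $\eta$-bounded concealment, for any $\eta\ge0$, given*
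$$m\ \ge\ \frac{24\,(4nd+\ln(1/\delta))}{\epsilon\,(\eta+\rho)}$$
*demonstrations.*
3. *Its hypothesis has $O\big(nd\,(L\log n+\log(1/\rho))/\rho\big)$ bits.*
4. *It uses $O(nd/\rho)$ unsolved problems and planner calls. Given an NP oracle, the rest of its work takes expected time polynomial in $n,d,L,m$ and $1/\rho$.*

**Lemma 3.3.** *For every $M^*\in V$, the expected number of iterations in which $\pi_t\neq\bot$ and $M^*$ rejects $(P_t,\pi_t)$ is at most $\rho T$.*

*Proof.* Let $W_t$ be the total weight at the start of iteration $t$. Let $y_t$ be the fraction of it that is doubled, so that $W_{t+1}=W_t(1+y_t)$.

Condition on the earlier iterations and on $P_t$. The members of $\mathbf M_t$ are still independent draws by weight. Call a sequence $\pi$ of length at most $L$ *risky* if the models that reject $(P_t,\pi)$ hold more than a $\theta$ fraction of the weight.

The number of members that reject a risky sequence is binomial with mean above $\theta K$. By the Chernoff bound, this number is at most $\theta K/2$ with probability at most

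$$e^{-\theta K/8}\le\theta\,(n+1)^{-L}.$$

There are at most $(n+1)^L$ sequences of length at most $L$. So with probability at least $1-\theta$ no risky sequence is admitted, and then $y_t\le\theta$ by Lemma 3.1. The conditional expectation of $y_t$ is therefore at most $2\theta$, which gives

$$\mathbb E\,W_{T+1}\le2^b(1+2\theta)^T.$$

Let $X$ be the number of iterations counted in the lemma. The final weight of $M^*$ is $2^X$, so $2^X\le W_{T+1}$. By Jensen's inequality,

$$\mathbb E X\le b+T\log_2(1+2\theta)\le b+3\theta T\le\rho T.\qquad\square$$

**Lemma 3.4 (Adequacy).** *Let the source and $m$ be as in Theorem 3.2(2). With probability at least $1-\delta$ over $\mathcal T$, every committee with members in $V$ admits the pair $(P,\pi)$ of a fresh demonstration with probability at least $1-\epsilon$.*

*Proof of Theorem 3.2.* The problem $P_t$ is independent of $\mathbf M_t$. Hence the probability that $\mathbf M_t$ yields a failing plan on a fresh problem equals the probability that iteration $t$ is counted in Lemma 3.3. Averaging over $t$ proves (1). Lemmas 3.1 and 3.4 give (2). A committee takes $Kb$ bits, which gives (3).

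For (4), we use the following theorem of Bellare et al. [2000]. For any NP relation and any instance that has a witness, a uniformly random witness can be generated in expected polynomial time with an NP oracle.

In iteration $t$, take as witnesses the pairs $(M,J)$ in which $M\in V$ and $J$ is any subset of the earlier iterations whose returned plan $M$ rejects. These conditions can be checked in polynomial time by simulation. The number of witnesses containing $M$ equals the weight of $M$. So a uniform witness gives the required draw. $\square$

## 4 Lower Bounds

**A Family of Hard Domains.** The size and sample bounds use one construction. A plan proceeds in rounds and makes a choice in each. A bad choice does damage, which is repaired unseen in every round except one.

Write $[u]=\{0,\dots,u-1\}$. Fix $k\ge2$ choices and $C\ge1$ rounds, and set $u=\lfloor n/(2k)\rfloor$ and $v=\lfloor d/2\rfloor$. The fluents are *flags* $f_0,\dots,f_{v-1}$ and four binary registers:

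- *index*, with $\lceil\log_2u\rceil$ bits;
- *name*, with $\lceil\log_2v\rceil$ bits;
- *round*, with $s=\lceil\log_2(C+1)\rceil$ bits;
- *phase*, with $\lceil\log_2(r+3)\rceil$ bits, where $r=\lceil\log_2v\rceil+s$.

Let $\langle g,\beta\rangle$ be the $r$-bit string formed by the name $g$ followed by the round $\beta$. For $\beta^*\in[C]$ and $Z\subseteq[u]\times[k]\times[v]$, the model $M(\beta^*,Z)$ has the following actions.

| Action | Preconditions | Effects |
|---|---|---|
| $\mathit{choose}_{i,c}$, for $i\in[u]$, $c\in[k]$ | phase $=0$; index $=i$ | phase $=1$; delete each $f_h$ with $(i,c,h)\in Z$ |
| $\mathit{read}_{j,x}$, for $1\le j\le r$, $x\in\{0,1\}$ | phase $=j$; bit $j$ of $\langle\text{name},\text{round}\rangle$ is $x$ | phase $=j+1$; add each $f_h$ for which bit $j$ of $\langle h,\beta^*\rangle$ is not $x$ |
| $\mathit{next}_j$, for $1\le j\le s$ | phase $=r+1$; all flags true; round ends in $01^{j-1}$ | phase $=0$; round ends in $10^{j-1}$ |

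The construction fits within $n$ actions and $d$ fluents whenever $n\ge4k$ and $\min(n,d)$ is at least a sufficiently large constant times $\log(ndC)$. We pad it with unused fluents and with actions that require the unreachable phase $r+2$. Note that $uv\ge nd/(16k)$.

For $0\le\beta_1<\beta_2\le C$, the problem $P(i,g,\beta_1,\beta_2)$ starts with index $i$, name $g$, round $\beta_1$ and phase $0$. The flag $f_g$ is true, and all other flags and unused fluents are false. The goal is round $\beta_2$ and phase $0$.

A *run* for this problem is given by choices $c_\beta\in[k]$ for $\beta_1\le\beta<\beta_2$. In round $\beta$ it applies $\mathit{choose}_{i,c_\beta}$, then the $r$ reads that spell $\langle g,\beta\rangle$, and then the $\mathit{next}$ action that increments $\beta$.

**Lemma 4.1.** *For the problem $P(i,g,\beta_1,\beta_2)$ in the model $M(\beta^*,Z)$:*

1. *Every solution is a run, and its final state depends only on the problem.*
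2. *A run fails if and only if $\beta_1\le\beta^*<\beta_2$ and $(i,c_{\beta^*},g)\in Z$.*
3. *If $\beta_2=\beta_1+1$ and $(i,c_{\beta_1},g)\notin Z$, the run visits the same states as it does in $M(0,\emptyset)$.*

Below, $c_0$ denotes a sufficiently large absolute constant.

**Model Size.** Under full observability, SAM learns a model of $O(nd)$ bits. Without intermediate states, no amount of data makes that size sufficient.

**Theorem 4.2.** *The following hold for every number $m$ of demonstrations.*

*(a) For every $0<\gamma<1$ there is a constant $c_\gamma$ with this property. Suppose $\min(n,d)\ge c_\gamma\log(nd)$, and consider any method whose hypothesis is an action model over $F$ and $A$. There is an endpoint-only source, with optimal plans of length at most $c_\gamma\log d$, on which the method solves a fresh problem with probability at most $\gamma$. Here $Q$ is the source's own problem distribution.*

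*(b) Let $0<\rho\le1/4$, let $\epsilon,\delta\le1/8$, and suppose $\min(n,d,L)\ge c_0\log(ndL/\rho)$. A $\rho$-safe method that is $(\epsilon,\delta)$-complete on all endpoint-only sources must sometimes output a hypothesis of*
$$\Omega\!\left(\frac{ndL}{\rho\,\log(dL/\rho)}\right)\ \text{bits}.$$

*Proof.* Suppose that all hypotheses have at most $B\ge1$ bits. Take $C=RS$, with $k,R,S$ chosen below. Let $Q$ be uniform on the problems $P(i,g,\sigma R,(\sigma+1)R)$ with $i\in[u]$, $g\in[v]$ and $\sigma\in[S]$.

Call a triple $(i,g,\beta)\in[u]\times[v]\times[C]$ a *cell*. Each cell belongs to exactly one of these problems, and each problem has $R$ cells. The number of cells is

$$N=uvRS\ge\frac{ndRS}{16k}.$$

Let $\lambda$ be a table assigning a choice in $[k]$ to each cell, and let $\beta^*\in[C]$. The true model is $M(\beta^*,Z)$ with

$$Z=\{(i,c,g):c\ne\lambda(i,g,\beta^*)\}.$$

The source draws a problem from $Q$ and demonstrates the run with $c_\beta=\lambda(i,g,\beta)$. By Lemma 4.1 this run is a solution, and it is optimal because all runs for a problem have the same length. The same lemma shows that the endpoint-only demonstration *does not depend on $\beta^*$*.

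Now draw $\lambda$ and $\beta^*$ independently and uniformly. Let $H$ be the learned hypothesis and let $P\sim Q$ be fresh. Then $(\lambda,H)$, $\beta^*$ and $P$ are independent. Let $E$ be the event that $\beta^*$ is one of the rounds of $P$. It has probability $1/S$ and is independent of $(\lambda,H,P)$. Given $E$, the cell $(i,g,\beta^*)$ of $P$ is uniform among all cells and independent of $(\lambda,H)$.

For a string $z$ and a cell $x$, run the solver with hypothesis $z$ on the problem containing $x$. Let $p_z(x,c)$ be the probability that it returns a run with choice $c$ at $x$. Put

$$\alpha_z(\lambda)=\frac1N\sum_x p_z(x,\lambda(x)).$$

By Lemma 4.1, $\Pr[P\text{ is solved}\mid E]=\mathbb E\,\alpha_H(\lambda)$.

For fixed $z$, the variable $\alpha_z(\lambda)$ is an average of $N$ independent variables in $[0,1]$, each with mean at most $1/k$. By Hoeffding's lemma, its deviation from its mean is sub-Gaussian with variance proxy $1/(4N)$. There are fewer than $2^{B+1}$ strings, so the maximal inequality for sub-Gaussian variables gives

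$$\Pr[P\text{ is solved}\mid E]\ \le\ \mathbb E\max_z\alpha_z(\lambda)\ \le\ \frac1k+\sqrt{\frac{(B+1)\ln2}{2N}}\ \le\ \frac1k+\sqrt{\frac BN}.\tag{1}$$

For (a), take $B=4nd$, $k=\lceil2/\gamma\rceil$, $S=1$ and $R=64k^3$. Then $E$ always holds and $B/N\le1/k^2$. By (1), the success probability is at most $2/k\le\gamma$ on average, and hence for some fixed $(\lambda,\beta^*)$. The plans have length $R(r+2)=O_\gamma(\log d)$.

For (b), take $k=4$ and

$$S=\Big\lfloor\frac1{4\rho}\Big\rfloor,\qquad R=\Big\lfloor\frac{L}{\lceil\log_2v\rceil+\lceil\log_2(LS+1)\rceil+2}\Big\rfloor .$$

Then $1\le R\le L$, the construction fits, and the plans have length at most $L$. By completeness, the solver answers with probability at least $(1-\epsilon)(1-\delta)\ge3/4$. This remains true given $E$, by independence. Safety and (1) now give

$$\rho\ \ge\ \frac1S\Big(\frac34-\frac14-\sqrt{B/N}\Big).$$

Since $S\rho\le1/4$, we obtain $B\ge N/16$, which is the claimed bound. $\square$

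A lookup table would solve these sources, so the obstacle is one of representation. The learner cannot tell which of the demonstrator's habits matter, and has to retain a constant fraction of the information in all of them.

**Sample Complexity.** Next we show that risk and observations cannot be combined more effectively than in Theorem 3.2. The proof uses a deployment distribution that differs from the training distribution.

**Theorem 4.3.** *Let $0\le\rho\le1/8$ and $0\le\eta\le1$, with $\eta+\rho>0$. Let $0<\epsilon\le1/4$ and $\delta<1/6$, and suppose $\min(n,d,L)\ge c_0\log(nd/(\eta+\rho))$. A $\rho$-safe method that is $(\epsilon,\delta)$-complete on all sources with $\eta$-bounded concealment needs*
$$m=\Omega\!\left(\frac{nd}{\epsilon\,(\eta+\rho)}\right)$$
*demonstrations, even if it is given $Q$ exactly.*

*Proof.* Take $k=2$ and $C=\max\{1,\lfloor1/(8(\eta+\rho))\rfloor\}$. Then

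$$2C\rho\le\tfrac14\qquad\text{and}\qquad \tfrac1C+\eta\le17(\eta+\rho).$$

Identify $x=(i,g,\beta)$ with the one-round problem $P(i,g,\beta,\beta+1)$, and let $Q$ be uniform on these $uvC$ problems.

The true model is $M(0,\emptyset)$. With probability $4\epsilon$, the source draws a problem from $Q$ and demonstrates choice $0$. Otherwise it gives a fixed problem with an empty goal and the empty plan. Independently, it reveals the whole trajectory with probability $\eta$, and otherwise only the endpoints. This source has $\eta$-bounded concealment.

Call $x=(i,g,\beta)$ *untouched* if $\mathcal T$ contains no demonstration of $x$ and no fully revealed run with index $i$ and name $g$. Suppose $m\le uv/(544\,\epsilon(\eta+\rho))$. Then a given $x$ is touched with probability at most

$$\frac{4\epsilon m}{uv}\Big(\frac1C+\eta\Big)\le\frac18.$$

By Markov's inequality, with probability at least $1/2$ at most a quarter of the problems are touched. Fix such a list $\mathcal T$.

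Let $a(x)$ be the probability that the method, trained on $\mathcal T$ and $Q$, answers $x$. Let $c(x)$ be the choice whose run it returns more often, with ties broken arbitrarily. For each $\beta\in[C]$, put

$$Z_\beta=\{(i,c(x),g): x=(i,g,\beta)\text{ is untouched}\}.$$

We claim that $M(\beta,Z_\beta)$ is consistent with $\mathcal T$. Consider a demonstration of $(i,g,\beta')$. If $(i,0,g)\notin Z_\beta$, all its states are reproduced, by Lemma 4.1(3). Otherwise $(i,g,\beta)$ is untouched. Then $\beta'\ne\beta$ and only the endpoints were shown, so parts (1) and (2) of the lemma apply. This proves the claim.

In $M(\beta,Z_\beta)$, the only solution of an untouched $x=(i,g,\beta)$ is the run with choice $1-c(x)$. So the method returns a failing plan for $x$ with probability at least $a(x)/2$. Safety for this model gives

$$\frac1{uvC}\sum_{i,g\,:\,(i,g,\beta)\text{ untouched}}a(i,g,\beta)\ \le\ 2\rho.$$

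Summing over $\beta$ and adding the touched problems, we get $\mathbb E_{x\sim Q}\,a(x)\le2C\rho+1/4\le1/2$.

Let $Y$ be the probability of $\bot$ under $Q$ for the learned hypothesis. We have $0\le Y\le1$ and $\mathbb EY\ge1/2$, so $Y>1/4$ with probability at least $1/3$. In that case the probability of $\bot$ under the source is at least $4\epsilon Y>\epsilon$. Completeness therefore fails with probability at least $1/6$. Since $uv\ge nd/32$, the theorem follows. $\square$

**Running Time.** The last result separates the cost of learning from the cost of planning.

**Theorem 4.4.** *There is a family of endpoint-only sources with the following two properties.*

1. *For each problem, two candidate plans that include all its solutions can be listed in polynomial time without knowing the true model.*
2. *Suppose a method's learner and solver run in time polynomial in $n,d,L$. Suppose also that on each source in the family, with $Q$ its problem distribution, the method solves a fresh problem with probability at least $2/3$. Then DNF formulas are PAC learnable in polynomial time.*

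DNF formulas are not PAC learnable in polynomial time if local pseudorandom generators of every polynomial stretch exist [Daniely and Vardi, 2021]. If the states were visible, SAM would handle this family in polynomial time, by testing the two candidates in its learned model.

## 5 Conclusion and Future Work

We showed that bounded concealment can be dropped in every grounded STRIPS domain, provided that demonstrations include their problems, unsolved deployment problems are available, and a risk $\rho$ is acceptable. In the parameter ranges of Section 4, the sample complexity at constant confidence is $\Theta(nd/(\epsilon(\eta+\rho)))$. Without intermediate states, the necessary model size is $\tilde\Theta(ndL/\rho)$.

These are worst-case results, and we have not evaluated Committee-SAM experimentally. It remains open to close the logarithmic gap in the size bound, and to find the trade-off between size and samples when $\eta$ is small but positive.

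## 6 Supplementary Material

### 6.1 Committee-SAM Properties with Proofs

*Proof of Lemma 3.1.* We first specify the counters. To permit at most $p$ applications of a group of actions, add fluents $z_0,\dots,z_p$ and $\mathit{ready}$, with only $z_0$ true initially. For $1\le i\le p$, the action $\mathit{tick}_i$ requires and deletes $z_{i-1}$, and adds $z_i$ and $\mathit{ready}$. Each action in the group requires and deletes $\mathit{ready}$. Since $L,\kappa\le K$, the total size is $O(ndK)$.

Consider a solution of the compiled problem, and let $\pi$ be its subsequence of actions from $A$. The counters ensure that $|\pi|\le L$ and that at most $\kappa$ members are waived. If $j$ is never waived, then $\mathit{repair}_j$ is never applied. By induction along $\pi$, each action is then applicable in $M_j$, and $\mathit{ok}_{j,\ell}$ holds exactly when $\ell$ holds in the state that $M_j$ reaches. The compiled goal implies that $M_j$ accepts $(P,\pi)$. So the pair is admitted.

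Conversely, suppose $(P,\pi)$ is admitted. Waive the rejecting members at the start. Apply their repair actions before each action of $\pi$ and at the end, and insert ticks as needed. The repairs satisfy all conditions of the waived members, and the other members' conditions hold because they accept. This solves the compiled problem. $\square$

*Proof of Lemma 3.4.* **Case $\rho\ge\eta$.** Put $\alpha=\epsilon\theta/2=\epsilon\rho/12$. The bound on $m$ gives $\alpha m\ge b+\ln(1/\delta)$.

A model that rejects a random demonstrated pair with probability above $\alpha$ lies in $V$ with probability at most $e^{-\alpha m}$. By a union bound over at most $2^b$ models, with probability at least $1-\delta$ no such model lies in $V$.

In that event, for any committee from $V$, the expected number of members that reject a fresh pair is at most $\alpha K$. A demonstrated pair that is not admitted has more than $\theta K/2$ rejections. By Markov's inequality, this has probability at most $2\alpha/\theta=\epsilon$.

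**Case $\eta>\rho$.** This case follows the analysis of PI-SAM [Juba et al., 2023]. Here $\epsilon\eta m\ge2nd+\ln(1/\delta)$.

A trajectory *uses* a triple $(a,f,x)$ if it applies $a$ in a state where $f=x$. A demonstration *witnesses* the triple if $f$ is also unmasked before and after that step. There are $2nd$ triples.

Call a set $U$ of triples *bad* if a random trajectory uses a triple outside $U$ with probability above $\epsilon$. If $U$ is bad, each demonstration witnesses a triple outside $U$ with probability at least $\epsilon\eta$. So $U$ is the set witnessed by $\mathcal T$ with probability at most $e^{-\epsilon\eta m}$. By a union bound over $2^{2nd}$ sets, with probability at least $1-\delta$ the witnessed set is not bad.

If $(a,f,x)$ is witnessed, then no consistent model requires $f\ne x$ for $a$. Moreover, all consistent models give $f$ the same value after applying $a$ with $f=x$. By induction, a trajectory that uses only witnessed triples is reproduced by every model in $V$. Such a pair is accepted by all members of every committee. $\square$

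### 6.2 Lower Bounds with Proofs

*Proof of Lemma 4.1.* The registers evolve in the same way in every model. They force each round to consist of a choice with index $i$, the reads that spell the current name and round, and an increment. The round never decreases, and the goal requires phase $0$. So every solution is a run. Its last action requires all flags and deletes none, which determines the final state. This proves (1).

The flag $f_g$ is true at the start of every round, either by the initial state or by the precondition of the preceding increment. Within a round, only the first action deletes flags. Each $f_h$ with $h\ne g$ is then added by a read of a name bit. The flag $f_g$ is added by some read exactly when $\beta\ne\beta^*$. So the increment in round $\beta$ is inapplicable exactly when $\beta=\beta^*$ and $(i,c_\beta,g)\in Z$. This proves (2).

Under the conditions of (3), the choice changes no flag, because $f_g$ is not deleted and the others are already false. The effects of reading name bits do not depend on $(\beta^*,Z)$. After those reads all flags are true, and they remain true. $\square$

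*Proof of Theorem 4.4.* Let $\varphi$ be a DNF formula with $v$ terms over $N$ variables. Its domain has two static $N$-bit registers $x^0$ and $x^1$, a bit *side*, a register *phase*, and one flag for each term. The actions are as follows, for $c,y\in\{0,1\}$ and $1\le j\le N$.

- $\mathit{choose}_c$ requires phase $0$. It sets side to $c$ and phase to $1$, and deletes all flags.
- $\mathit{read}_{c,j,y}$ requires side $c$, phase $j$ and $x^c_j=y$. It sets phase to $j+1$, and adds the flag of every term that is falsified by giving variable $j$ the value $y$.

The problem $P(x^0,x^1)$ starts with the given registers and all other fluents false. Its goal is phase $N+1$ with all flags true. There are two candidate plans, one for each $c$. Plan $c$ is a solution exactly when $\varphi(x^c)=0$, and its final state can then be written down without knowing $\varphi$.

Fix a distribution on $\{0,1\}^N$ under which $\varphi$ takes both values. The associated source draws a positive and a negative example independently, places them in random order, and demonstrates the plan for the negative one. These sources form the family, and property (1) holds.

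For (2), we build a weak learner for $\varphi$. By estimating $p=\Pr[\varphi=1]$, we either find a constant classifier with accuracy at least $0.6$, or conclude that $p\in[1/3,2/3]$. In the second case, labeled examples let us simulate the source and $Q$ efficiently.

Let $h(-,+)$ be the probability that the trained method returns plan $0$ on $P(x^0,x^1)$, for an independent negative $x^0$ and positive $x^1$. Define $h(+,-)$ and $h(-,-)$ in the same way. The success assumption implies

$$\tfrac12h(-,+)+\tfrac12\big(1-h(+,-)\big)\ge\tfrac23.$$

Construct a classifier by training the method, fixing the solver's random bits, drawing a negative example $y$, and tossing a fair coin.

- On heads, label $x$ positive exactly when the solver returns plan $0$ on $P(y,x)$.
- On tails, label $x$ positive exactly when the solver does not return plan $0$ on $P(x,y)$.

A positive example is labeled positive with probability at least $2/3$. A negative example is labeled positive with probability $\tfrac12h(-,-)+\tfrac12(1-h(-,-))=\tfrac12$. So the expected accuracy is at least $1/2+p/6\ge5/9$. Since accuracy is at most $1$, it is at least $19/36$ with probability at least $1/17$.

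Repeating the construction and testing on fresh examples gives, with any desired confidence, a classifier with accuracy at least $0.51$. This works for every distribution in polynomial time. A class that has such a weak learner is PAC learnable in polynomial time [Schapire, 1990]. $\square$
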